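# REGULARIZATION CAN BE TRADED FOR FEATURES IN $Q$-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized $Q$-learning converges with non-stationary features when its regularization parameter $\xi$ exceeds $\gamma/\sigma$, where $\sigma$ is the least eigenvalue of the second-moment matrix of the $K$ features. We ask how far $\xi$ can be lowered if the hidden layers supply additional features. Once $\xi/\gamma$ exceeds a polynomial in $K$ and $\log(1/\sigma)$, we prove that the worst-case number of features needed is of order $K+K\log(1/\sigma)/\log(\xi/\gamma)$. Without regularization, it is of order $\log(1/\sigma)$ for fixed $K\ge3$ and $\gamma$. The upper bounds use neither transitions nor rewards. The lower bound allows the features to be designed from the transitions and from all the tasks they must serve. In particular, three features can require about one additional feature per state, for any fixed $\xi$.

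## 1 INTRODUCTION

$Q$-learning (Watkins & Dayan, 1992) finds optimal action values when they are stored in a table. When they are the output of a linear layer on top of features, it can fail even if the features represent them exactly (Baird, 1995; Tsitsiklis & Van Roy, 1996).

The paper *$Q$-learning with regularization converges with non-linear non-stationary features*, henceforth QRC, restores convergence by multiplying the current prediction by a factor $\xi>\gamma/\sigma$ in the update. This is expensive, since it replaces the discount factor $\gamma$ by $\gamma/\xi$. Moreover, $K$ normalized features have $\sigma\le1/K$, so the condition suggests that wider networks need more regularization.

In that architecture, however, the hidden layers can be trained for any purpose. We ask whether they can take over the work of the regularizer. *If we keep the features we have, how many must we add to converge with a given $\xi$?*

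In Section 3, we formalize the question and prove a lower bound. It rests on a two-action example in which every narrow enlargement of the features, in every basis, makes the correct solution of some task unstable.

In Section 4, we give two constructions of additional features. Both are unsupervised: they depend only on the distribution of the original features.

Together, the results determine the rate of exchange. As $\sigma\to0$, a fixed width $N\ge26K$ brings the required regularization down to $\sigma^{-\Theta(K/N)}$. Removing regularization altogether takes width of order $\log(1/\sigma)$.

## 2 BACKGROUND

We consider a Markov decision process with finite state set $\mathcal X$, finite action set $\mathcal A$, transition probabilities $P$, bounded rewards with mean $r$, and discount factor $\gamma\in(0,1)$. We write $\mathcal Z=\mathcal X\times\mathcal A$. The Bellman operator is

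$$(HQ)(z)=r(z)+\gamma\sum_{x'}P(z,x')\max_{a'}Q(x',a').$$

For $\xi\ge1$, let $Q^\xi$ be the fixed point of $\xi^{-1}H$. This is what regularized $Q$-learning computes with a table. The case $\xi=1$ is unregularized, and $Q^1=Q^*$.

Transitions $(z_t,r_t,x'_t)$ are i.i.d., with $z_t$ drawn from a distribution $\mu$ of full support. Functions on $\mathcal Z$ have inner product $\langle f,g\rangle=\mathbb E_\mu[fg]$ and norm $\|\cdot\|_\mu$. We write $\Pi_W$ for the orthogonal projection onto a subspace $W$. Operators carry the induced norms.

The *base features* are a map $\phi:\mathcal Z\to\mathbb R^K$ with

$$\|\phi(z)\|\le1,\qquad \Sigma:=\mathbb E_\mu[\phi\phi^T]\succeq\sigma I,\qquad\sigma>0.$$

Their coordinates span a space $V$. Taking traces gives $\sigma\le1/K$.

## 3 LEARNING WITH ADDITIONAL FEATURES

**Definition 1.** An *extension* of width $N$ is a map $\psi:\mathcal Z\to\mathbb R^N$, with $\|\psi(z)\|\le1$, whose coordinates are a basis of a space $W\supseteq V$. It is *isotropic* if $\mathbb E_\mu[\psi\psi^T]$ is a multiple of the identity.

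Every $W\supseteq V$ is spanned by an isotropic extension. Given features $\psi_t$ at time $t$, we set $Q_t=\psi_t\cdot v_t$ and update

$$v_{t+1}=v_t+\alpha_t\big(r_t+\gamma\max_{a'}Q_t(x'_t,a')-\xi Q_t(z_t)\big)\psi_t(z_t).\tag{1}$$

This is the update of QRC without its ridge term, which may be arbitrarily small there, and without its projection, whose radius may be arbitrarily large.

**Assumption 1.** The learning rates satisfy $0<\alpha_t<1/(\xi+\gamma)$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The features $\psi_t$ are computed from samples drawn before time $t$, by a rule that does not involve $v_0$. They satisfy $\|\psi_t(z)\|\le1$ and converge w.p.1 to an extension $\psi$.

**Definition 2.** An extension is *sound* if, under Assumption 1, $Q_t\to Q^\xi$ w.p.1 for every $v_0$ and every reward with $Q^\xi\in V$. Let $N^*=N^*(K,\sigma,\xi,\gamma)$ be the least $N$ such that every $(P,\mu,\phi)$ with these parameters has a sound extension of width at most $N$.

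**Theorem 1.** *Let $\xi\ge1$ and $\sigma_0=2^{-19}(1-\gamma)^8/K^2$.*

*(i) If $K\ge3$ and $\sigma\le\sigma_0^2$, then*
$$N^*\ge\frac{(K-2)\log(1/\sigma)}{8\log(44\xi/\gamma)}.$$

*(ii) If $\xi/\gamma\ge10^6K^3\log^2(2/\sigma)$, then*
$$N^*\le13K\Big(1+\frac{\log(1/\sigma)}{\log(\xi/\gamma)}\Big).$$

*(iii) In all cases,*
$$N^*\le\Big(\frac{2000K^3}{1-\gamma/\xi}\Big)^K\big(1+K\log_2(1/\sigma)\big).$$

Since $N^*\ge K$, parts (i) and (ii) match up to an absolute constant. Parts (i) and (iii) match in $\sigma$ for every fixed $K\ge3$, $\gamma$ and $\xi$. Soundness asks only that representable solutions be found, which makes the lower bound stronger. The extensions behind the upper bounds converge for every reward.

We prove (i) in Section 3.1 and the other parts in Section 4. Two lemmas first reduce the behavior of equation 1 to linear algebra.

**Lemma 1.** *Suppose Assumption 1 holds, $\psi$ is isotropic, and $\xi^{-1}\Pi_WH$ is a $\kappa$-contraction in $\|\cdot\|_\infty$, with $\kappa<1$. Then $Q_t$ converges w.p.1 to its fixed point $Q_W$, and*

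$$\|Q_W-Q^\xi\|_\infty\le\frac{1+\|\Pi_W\|_\infty}{1-\kappa}\min_{f\in V}\|Q^\xi-f\|_\infty.\tag{2}$$

*In particular, an isotropic extension with $\|\Pi_W\|_\infty<\xi/\gamma$ is sound.*

*Proof.* Choose $p\ge2$ with $\kappa'=\kappa|\mathcal Z|^{1/p}<1$. The operator is a $\kappa'$-contraction in the unweighted $\ell_p$ norm. The function $U(v)=\|\psi\cdot v-Q_W\|_p^2$ has Lipschitz gradient and grows quadratically.

With features $\psi$, the expected update moves $Q$ along a fixed positive multiple of $\xi^{-1}\Pi_WHQ-Q$. The derivative of $U$ along this update is therefore at most $-c_1U$, for some $c_1>0$. Each actual update has norm $O(\alpha_t(1+\|v_t\|))$. With $U_t=U(v_t)$, concavity of the logarithm gives

$$\log(1+U_{t+1})\le\log(1+U_t)+\alpha_t\Big(-\frac{c_1U_t}{1+U_t}+c_2\max_z\|\psi_t(z)-\psi(z)\|+M_{t+1}\Big)+c_2\alpha_t^2,$$

where the $M_t$ are bounded martingale differences. The series $\sum(\alpha_tM_{t+1}+c_2\alpha_t^2)$ converges w.p.1. For any $\varepsilon>0$, the remaining drift is eventually below a fixed negative multiple of $\alpha_t$ whenever $U_t\ge\varepsilon$. Thus $U_t$ falls below $\varepsilon$ infinitely often, and its later overshoots of $\varepsilon$ tend to zero. Hence $U_t\to0$.

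Next, $\Pi_WQ^\xi=\xi^{-1}\Pi_WHQ^\xi$ gives $(1-\kappa)\|Q_W-Q^\xi\|_\infty\le\|\Pi_WQ^\xi-Q^\xi\|_\infty$. Equation 2 follows because $\Pi_W$ fixes $V$. For the last claim, take $\kappa=\gamma\|\Pi_W\|_\infty/\xi$. $\square$

For a deterministic policy $\pi$, let $(P_\pi g)(z)=\sum_{x'}P(z,x')g(x',\pi(x'))$.

**Lemma 2.** *Suppose Assumption 1 holds and $Q^\xi\in V$ has a unique greedy policy $\pi$. Suppose the matrix $A_{kl}=\langle\psi^k,(\xi I-\gamma P_\pi)\psi^l\rangle$, formed from the coordinates of $\psi$, has an eigenvalue with negative real part. Then, for Lebesgue-almost every $v_0$, the probability that $Q_t\to Q^\xi$ is zero.*

*Proof.* Let $A_t=\psi_t(z_t)\big(\xi\psi_t(z_t)-\gamma\psi_t(x'_t,\pi(x'_t))\big)^T$. Then $A_t-A$ is a bounded martingale difference plus a term tending to zero. Divide time into consecutive blocks whose sums of learning rates tend to $1$. By summation by parts and Gronwall's inequality, the product $T_k$ of the matrices $I-\alpha_tA_t$ over block $k$ tends to $e^{-A}$ w.p.1. Fix such a sample path.

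Split $\mathbb R^N=E_+\oplus E_-$ according to whether the eigenvalues of $e^{-A}$ have modulus greater than $1$. Then $E_+\ne0$. In suitable norms, $e^{-A}$ expands $E_+$ by at least $b_+$ and $E_-$ by at most $b_-$, where $1<b_-<b_+$. For large $k$, the matrix $T_k$ therefore preserves the cone $\|d_-\|\le\|d_+\|$ and expands $d_+$ on it. Every $I-\alpha_tA_t$ is invertible. So, from any time $t_0$, the recursion $d_{t+1}=(I-\alpha_tA_t)d_t$ has an unbounded solution.

Consider the trajectories with $Q_t\to Q^\xi$ whose greedy policy is $\pi$ from time $t_0$ onwards. The difference of any two solves this recursion and tends to zero. Their values $v_{t_0}$ thus lie in a proper affine subspace. Each update is piecewise affine with finitely many invertible pieces, so their initial values form a null set. A union over $t_0$ and Fubini's theorem finish the proof. $\square$

### 3.1 CASCADE EXAMPLE

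Fix $K\ge3$, an integer $L\ge1$ and $\delta\in(0,1]$. Set

$$n=(K-2)L,\quad\lambda=\frac{5\xi}{\gamma\delta},\quad q=\frac1{1+\lambda},\quad\eta=\frac{\delta(1-\gamma)^2}{8\sqrt L},\quad p_1=\frac{\eta^2}{4(n+1)},\quad p_2=\frac{\eta^2p_1}{n}.$$

There are two actions, *go* and *stop*. One state is an absorbing sink, with state-action pairs $o$ and $o'$. The other $n$ states are $x=(i,j)$, for $1\le i\le K-2$ and $1\le j\le L$. They carry distinct labels $m_x\in\{2,\dots,n+1\}$.

Stopping leads to the sink. Going from $(i,k)$ leads to $(i,j)$ with probability $\lambda q^{j-k}$ for each $j>k$, and otherwise to the sink. This is valid because $\lambda q/(1-q)=1$. With $e_1,\dots,e_K$ the standard basis and $x=(i,j)$, the data distribution and features are:

| Pair | $\mu$ | $\phi$ |
|---|---|---|
| $(x,\text{go})$ | $p_2q^{2(j-1)}$ | $q^{L-j}e_i$ |
| $(x,\text{stop})$ | $p_1$ | $q^{L-j}(m_xe_{K-1}+e_K/m_x)/(n+2)$ |
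| $o'$ | $p_1$ | $e_{K-1}$ |
| $o$ | the rest | $e_K$ |

We have $\mu(o)\ge1-\eta^2/2$, $\|\phi\|\le1$ and $\Sigma\succeq p_2q^{2(L-1)}I$.

A vector $\theta$ specifies a *task*: the deterministic reward for which $Q^\xi=\phi\cdot\theta$. We use $n+1$ tasks, in each of which $o$ is greedy at the sink. Scaling $\theta$ puts the rewards in $[-1,1]$ if desired.

Task $0$ has $\theta=(1,\dots,1,0,1)$, and its greedy policy always goes.

Task $x$ has $\theta=(1,\dots,1,b/m_x,b\,m_x)$, with $b=(n+2)/(2+(n+1)^{-2})$. At a state $y$, the ratio of the value of stopping to the value of going is

$$\frac{m_y/m_x+m_x/m_y}{2+(n+1)^{-2}}.$$

This is below $1$ for $y=x$ and above $1$ otherwise. So the greedy policy $\pi_x$ goes at $x$ and stops elsewhere.

**Theorem 2.** *In the cascade example, suppose Assumption 1 holds with an extension of width $N\le(1-\delta)n$. Then, for some task $x$ and almost every $v_0$, the probability that $Q_t\to Q^\xi$ is zero. If the extension is isotropic, the same holds for task $0$.*

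*Proof.* Let $\chi_x$ be the indicator of $(x,\text{go})$, scaled so that $\|\chi_x\|_\mu=1$. Define

$$f_i=\sum_j\chi_{(i,j)},\qquad s_{(i,j)}=\sum_{k<j}\chi_{(i,k)}.$$

The function $f_i$ is a multiple of the $i$-th base feature, so it lies in $W$. Also, $P(\cdot,x)=\lambda\sqrt{\mu(x,\text{go})}\,s_x$. Let $D$ be multiplication by $\xi-\gamma\mathbf 1_o$. Then

$$\xi I-\gamma P_{\pi_x}=D-\Delta_x-\gamma\lambda\,s_x\langle\chi_x,\cdot\rangle,\tag{3}$$

where $\Delta_x$ collects the transitions into stop pairs, and those into $o$ from other pairs. The $\mu$-mass that these transitions carry into any pair $z'$ is at most $\eta^2\mu(z')$. Jensen's inequality gives $\|\Delta_x\|_\mu\le\eta$.

The *compression* of an operator $T$ is $\Pi_WT|_W$. Let $G=(\Pi_WD|_W)^{-1}\Pi_W$. This operator is self-adjoint, and $D^{1/2}GD^{1/2}$ is an orthogonal projection of rank $N$. Hence $\sum_x\langle\chi_x,\xi G\chi_x\rangle\le N$. Moreover, $\xi Gf_i=GDf_i=f_i$. Expanding,

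$$n=\sum_i\langle f_i,\xi Gf_i\rangle=\sum_x\langle\chi_x,\xi G\chi_x\rangle+2\sum_x\langle\chi_x,\xi Gs_x\rangle.\tag{4}$$

Therefore some $x$ has $\langle\chi_x,\xi Gs_x\rangle\ge\delta/2$.

Define $G_x$ like $G$, with $D-\Delta_x$ in place of $D$. The identity $G_x-G=G_x\Delta_xG$ gives

$$\xi\|G_x-G\|_\mu\le\frac{2\xi\eta}{(\xi-\gamma)^2}\le\frac{2\eta}{(1-\gamma)^2}=\frac{\delta}{4\sqrt L}.$$

Since $\|s_x\|_\mu\le\sqrt L$, we obtain $\langle\chi_x,\xi G_xs_x\rangle\ge\delta/4$.

The compression of $D-\Delta_x$ has positive definite symmetric part, and hence positive determinant. The rank-one term in equation 3 multiplies this determinant by

$$1-\gamma\lambda\langle\chi_x,G_xs_x\rangle\le1-\frac{\gamma\lambda\delta}{4\xi}=-\frac14.$$

The matrix $A$ of Lemma 2 is the matrix of the compression multiplied by the Gram matrix of $\psi$. Thus $\det A<0$ in every basis, $A$ has a negative eigenvalue, and Lemma 2 applies.

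For task $0$, the operator is $D-\Delta_0-\gamma\lambda\sum_xs_x\langle\chi_x,\cdot\rangle$, again with $\|\Delta_0\|_\mu\le\eta$. Equation 4 also holds with $\Pi_W$ in place of $\xi G$. The compression therefore has trace at most $(\xi+\eta)N-\gamma\lambda\delta n/2<0$. For isotropic $\psi$, the trace of $A$ has the same sign, and Lemma 2 applies again. $\square$

*Proof of Theorem 1(i).* Take $\delta=1/2$. Then $p_2\ge\sigma_0/L^4$ and $1+\lambda\le11\xi/\gamma$. Since $L\le2^{L-1}$, we have $\Sigma\succeq\sigma_0(44\xi/\gamma)^{-2(L-1)}I$. So $\Sigma\succeq\sigma I$ for

$$L=1+\Big\lfloor\frac{\log(\sigma_0/\sigma)}{2\log(44\xi/\gamma)}\Big\rfloor\ge\frac{\log(1/\sigma)}{4\log(44\xi/\gamma)}.$$

By Theorem 2, a sound extension has width greater than $(K-2)L/2$. $\square$

Taking instead $K=3$ and $\delta=1/n$ shows that no bound on the width can depend on $K$, $\xi$ and $\gamma$ alone.

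**Corollary 1.** *For every $\gamma$, $\xi$ and $|\mathcal X|\ge2$, there is a two-action example with three base features in which every sound extension has width at least $|\mathcal X|-1$.*

This is optimal up to an additive constant. Adding the $|\mathcal X|$ functions $P(\cdot,x')$ to $V$ gives $\Pi_WHQ-\Pi_WHQ'=HQ-HQ'$. By Lemma 1, width $K+|\mathcal X|$ then suffices.

## 4 BUILDING THE ADDITIONAL FEATURES

By Lemma 1, it is enough to find a small space $W\supseteq V$ with $\|\Pi_W\|_\infty<\xi/\gamma$. Both constructions divide $\mathcal Z$ into layers and give each layer some features of its own. What these miss of $\phi$ is reconstructed from inner products with auxiliary functions $a:\mathcal Z\to\mathbb R$, which we call *anchors*. The *vector* of an anchor is $b(a)=\mathbb E_\mu[a\phi]$.

We use the following form of outlier removal (Dunagan & Vempala, 2004).

**Lemma 3.** *Let $Y$ be a finite set with positive weights $\nu$, let $y:Y\to\mathbb R^K$, and let $M\succ0$. Write $M_C=M+\sum_{z\in C}\nu(z)y(z)y(z)^T$. Some $C\subseteq Y$ satisfies*

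$$y(z)^TM_C^{-1}y(z)\le1\ \text{ for all }z\in C,\qquad\nu(Y\setminus C)\le\log\det(M^{-1}M_Y).$$

*Proof.* Maximize $\nu(C)-\log\det M_C$. Removing $z$ changes this objective by $-\nu(z)-\log\big(1-\nu(z)y(z)^TM_C^{-1}y(z)\big)$, which must be non-positive. This gives the first claim. Comparing $C$ with $Y$ gives the second. $\square$

### 4.1 LEARNING WITH REGULARIZATION

**Theorem 3.** *Let $c\ge10^6K^3\log^2(2/\sigma)$. There is a space $W\supseteq V$, depending only on $\phi$, $\mu$ and $c$, with*

$$\dim W\le13K\Big(1+\frac{\log(1/\sigma)}{\log c}\Big),\qquad\|\Pi_W\|_\infty\le\frac c2.$$

Theorem 1(ii) is the case $c=\xi/\gamma$. The idea is to spend a new feature only when it enlarges a determinant by a power of $c$.

*Proof.* Set $\tau=\sqrt c$, $\ell=K\log(2c^2/\sigma^2)$ and $q=\ell/c$. The hypothesis implies

$$16q\tau\sqrt K\le1,\qquad\frac{\tau}{2K}\ge c^{1/6},\qquad6\sqrt{\tau Kc}\le\frac c2.\tag{5}$$

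The first inequality follows from $\sqrt c\ge32K^{3/2}(\log c+\log(2/\sigma))$. By monotonicity, it suffices to check this at the least admissible $c$, where $\log c\le24\log(2/\sigma)$. The other two are immediate.

*Layers.* At stage $s$, we have a set $Y_s$ of unassigned pairs and a working set $\mathcal W_s$ of $K$ anchors with independent vectors. Let

$$w_s=\frac{c}{\mu(Y_s)},\qquad\Gamma_s=\sum_{a\in\mathcal W_s}b(a)b(a)^T.$$

Initially, $Y_1=\mathcal Z$ and the anchors are the coordinates of $\phi/\sqrt c$, so $\Gamma_1=\Sigma^2/c$.

Apply Lemma 3 to $Y_s$, with $\nu=w_s\mu$, $y=\phi$ and $M=\tau\Gamma_s$. Call the selected set $Z_s$. Put $Y_{s+1}=Y_s\setminus Z_s$ and $\Sigma_s=\mathbb E_\mu[\phi\phi^T\mathbf 1_{Z_s}]$.

Choose a basis of $\mathbb R^K$ that is orthogonal for both $\Gamma_s$ and $\Sigma_s$. Let $E_s$ be spanned by the basis vectors with $w_s\theta^T\Sigma_s\theta>\tau\theta^T\Gamma_s\theta$, and $F_s$ by the others. The space

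$$U_s=\{\mathbf 1_{Z_s}\phi\cdot\theta:\theta\in E_s\}$$

has dimension $d_s=\dim E_s$. The *new anchors* of stage $s$ are an orthonormal basis of $U_s$, multiplied by $\sqrt{w_s}$.

Adding their terms $b(a)b(a)^T$ to $\Gamma_s$ multiplies its determinant by at least $\tau^{d_s}$. By the Cauchy–Binet formula and $\binom{K+d_s}{K}\le(2K)^{d_s}$, we can retain $K$ of the working and new anchors as $\mathcal W_{s+1}$, with

$$\det\Gamma_{s+1}\ge(\tau/2K)^{d_s}\det\Gamma_s.\tag{6}$$

*Width.* Every anchor has $\|b(a)\|\le\mathbb E_\mu|a|\le\sqrt c$. Thus $(\sigma^2/c)^K\le\det\Gamma_s\le c^K$. In Lemma 3, the matrix $M_Y$ has trace at most $2\tau Kc$, so $\log\det(M^{-1}M_Y)\le\ell$. It follows that $\mu(Y_{s+1})\le q\mu(Y_s)$. The construction terminates, and

$$\sum_s\frac1{w_s}\le2q,\qquad\sum_{s>t}\frac1{w_s}\le\frac{2q}{w_t}.\tag{7}$$

By equations 5 and 6, the space $U=\bigoplus_sU_s$ has dimension at most $6\ell/\log c$. This is within the claimed bound.

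*The extension.* For a function $g$, let $\theta_s(g)$ solve $b(a)\cdot\theta=\langle a,g\rangle$ for all $a\in\mathcal W_s$. Let $\theta^F_s(g)$ be its component in $F_s$. Define

$$Bg=\phi\cdot\theta^F_s(g)\ \text{ on }Z_s,\qquad W=\{g:g-Bg\in U\}.$$

Since $\theta_s(\phi\cdot\theta)=\theta$, we have $V\subseteq W$. Also, $Bg\perp U$ for every $g$. Writing $\|g\|_s=\|\mathbf 1_{Z_s}g\|_\mu$, the definition of $F_s$ gives

$$w_s\|Bg\|_s^2\le\tau\,\theta^F_s(g)^T\Gamma_s\theta^F_s(g)\le\tau\sum_{a\in\mathcal W_s}\langle a,g\rangle^2.\tag{8}$$

We use the norms

$$\|g\|_+=\max_s\sqrt{w_s}\|g\|_s,\qquad\|g\|_-=\sum_s\frac{\|g\|_s}{\sqrt{w_s}},$$

which satisfy $|\langle g,h\rangle|\le\|g\|_+\|h\|_-$. The initial anchors together contribute at most $(\mathbb E_\mu|g|)^2/c\le\|g\|_-^2$ to the sum in equation 8. If $g\perp U$, no other anchor contributes, so

$$\|Bg\|_-\le2q\sqrt\tau\|g\|_-\le\tfrac12\|g\|_-.$$

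Hence $\sum_kB^k$ converges, $I-B$ is invertible, and $\dim W=\dim U$.

A new anchor $a$ of stage $t$ has $\|a\|_-=1$ and $\langle a,a\rangle=w_t$. It is orthogonal to the other new anchors, and belongs to $\mathcal W_s$ only if $s>t$. Equations 7 and 8 give $\|Ba\|_-\le4q\sqrt\tau$. Therefore $h_a=\sum_{k\ge1}B^ka$ satisfies

$$a+h_a\in W,\qquad h_a\perp U,\qquad\|h_a\|_-\le8q\sqrt\tau.$$

*The projection.* Let $\|f\|_\infty\le1$, so that $\|f\|_+\le\sqrt c$, and let $g=\Pi_Wf$. Let $\omega$ be the maximum of $|\langle a,g\rangle|$ over all anchors. Initial anchors give at most $1$.

For a new anchor, $\langle g-f,a+h_a\rangle=0$ and $\langle g,h_a\rangle=\langle Bg,h_a\rangle$. Equation 8 gives $\|Bg\|_+\le\sqrt{\tau K}\,\omega$. Thus

$$|\langle a,g\rangle|\le\sqrt c\,(1+8q\sqrt\tau)+8q\tau\sqrt K\,\omega\le\tfrac32\sqrt c+\tfrac12\omega,$$

and so $\omega\le3\sqrt c$.

On $Z_s$, we have $g=\phi\cdot\theta$ with $\theta=\theta^E+\theta_s^F(g)$ and $\theta^E\in E_s$. The quantity $w_s(\theta^E)^T\Sigma_s\theta^E$ is the sum of $\langle a,g\rangle^2$ over the new anchors of stage $s$. The definition of $E_s$ and equation 8 then give

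$$\theta^T(\tau\Gamma_s+w_s\Sigma_s)\theta\le2K\omega^2+2\tau K\omega^2\le36\tau Kc.$$

By the first claim of Lemma 3 and Cauchy–Schwarz, $|g|\le6\sqrt{\tau Kc}\le c/2$ on $Z_s$. $\square$

### 4.2 LEARNING WITHOUT REGULARIZATION

To reach $\xi=1$, we need a projection of norm close to $1$.

**Theorem 4.** *Let $\xi>\gamma$. There is a space $W\supseteq V$, depending only on $\phi$, $\mu$ and $\gamma/\xi$, with*

$$\dim W\le\Big(\frac{2000K^3}{1-\gamma/\xi}\Big)^K\big(1+K\log_2(1/\sigma)\big),\qquad\|\Pi_W\|_\infty\le\frac{2\xi}{\xi+\gamma}.$$

This proves Theorem 1(iii). For $\xi=1$, Lemma 1 shows that ordinary $Q$-learning on an isotropic basis of $W$ converges for all transitions and rewards, with

$$\|Q_W-Q^*\|_\infty\le\frac{4}{1-\gamma}\min_{f\in V}\|Q^*-f\|_\infty.$$

In particular, the additive regularization error in the bound of QRC disappears.

*Proof.* Set $T=15K^3$, $\eta=(1-\gamma/\xi)/8$ and $\delta=\eta/4$. All anchors will satisfy $\mathbb E_\mu|a|\le1$, and none will be discarded. We begin with the coordinates of $\phi$.

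*Layers.* At stage $s\ge1$, let $\|\cdot\|_{(s)}$ be the norm whose unit ball is the convex hull of the vectors $\pm b(a)$ of the existing anchors. These norms do not increase with $s$. Put

$$Y_0=\mathcal Z,\qquad Y_s=\{z:\|\phi(z)\|_{(s)}>T\},\qquad Z_s=Y_{s-1}\setminus Y_s.$$

Stop if $Y_s$ is empty. Otherwise, John's theorem provides coordinates whose Euclidean norm satisfies $|y|\le\|y\|_{(s)}\le\sqrt K|y|$. In these coordinates, apply Lemma 3 to $Y_s$ with

$$y=\frac{\phi}{\|\phi\|_{(s)}},\qquad\nu=\frac{5K^2\mu}{\mu(Y_s)},\qquad M=\frac{I}{16K}.$$

The selected set $C=C_s$ is nonempty, because $K\log(1+80K^3)<5K^2$. For $z,z'\in C$, the kernel $k(z,z')=y(z)^TM_C^{-1}y(z')$ lies in $[-1,1]$. For each $z\in C$, add the anchor

$$a_z=k(z,\cdot)\,\bar a_s,\qquad\text{where }\ \bar a_s=\frac{T}{\mu(Y_s)\|\phi\|_{(s)}}\ \text{ on }C,$$

with both functions zero outside $C$. We have $\mathbb E_\mu\bar a_s\le1$. Expanding $y(z)=M_CM_C^{-1}y(z)$ gives

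$$y(z)=MM_C^{-1}y(z)+\frac{b(a_z)}{3K}.$$

The first term has Euclidean norm at most $1/(4\sqrt K)$, and hence $(s)$-norm at most $1/4$. For $z\in C_s$, it follows that

$$\|b(a_z)\|_{(s)}>2K,\qquad\|\phi(z)\|_{(s+1)}\le\tfrac7{12}\|\phi(z)\|_{(s)}.\tag{9}$$

Express $b(a_z)$ in a basis of earlier anchor vectors with largest absolute determinant. By equation 9, some coefficient exceeds $2$ in modulus, so the largest determinant at least doubles. It starts at $\det\Sigma\ge\sigma^K$ and never exceeds $1$. There are thus at most $1+K\log_2(1/\sigma)$ layers.

The second part of equation 9 gives, for every $z$,

$$\sum_s\mu(Y_s)\bar a_s(z)=\sum_{s:\,z\in C_s}\frac{T}{\|\phi(z)\|_{(s)}}\le\frac{12}5,\tag{10}$$

because the terms are below $1$ and grow by a factor of at least $12/7$.

*The extension.* By the volumetric covering bound, each $Z_s$ splits into at most $(1+4T/\delta)^K$ cells on which $\phi$ has $(s)$-diameter at most $\delta$. Let $U$ be the space of functions constant on cells. Its dimension satisfies the claimed bound, and $\|\Pi_U\|_\infty=1$.

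For $z\in Z_s$, we can write

$$\phi(z)-(\Pi_U\phi)(z)=\sum_a\beta_a(z)b(a),\qquad\sum_a|\beta_a(z)|\le\delta,$$

using initial anchors and anchors added at stages $t<s$. Define $(Bg)(z)=\sum_a\beta_a(z)\langle a,g\rangle$. Then $(I-B)f=\Pi_Uf$ for $f\in V$, and $\|B\|_\infty\le\delta$.

The kernel of $B$ with respect to $\mu$ has modulus at most $\delta\big(1+\sum_t\mathbf 1_{Y_t}(z)\bar a_t(z')\big)$. By equation 10, the adjoint satisfies $\|B^*\|_\infty\le4\delta=\eta$.

Let $J=(I-B)^{-1}$ and $W=JU$, which contains $V$. With $\rho=1/(1-\eta)$, the Neumann series gives $\|J\|_\infty,\|J^*\|_\infty\le\rho$ and $\|J^*J-I\|_\infty\le\rho^2-1$. Since $\Pi_W=J(\Pi_UJ^*J|_U)^{-1}\Pi_UJ^*$,

$$\|\Pi_W\|_\infty\le\frac{\rho^2}{2-\rho^2}\le\frac1{1-4\eta}=\frac{2\xi}{\xi+\gamma}.\qquad\square$$

## 5 RELATED WORK

Gordon (1995) and Tsitsiklis & Van Roy (1996) obtained convergence from approximators that are well behaved in the sup norm. Lemma 1 follows their principle, and Wang (2026) recently pursued sup-norm stability in infinite dimension. State aggregation has this stability, but generally gives up exact representation of the base features. Adding every transition column, as after Corollary 1, produces a linear transition model in the sense of Jin et al. (2020). Lemma 2 is an elementary relative of the non-convergence theorem of Pemantle (1990).

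Regularized schemes were analyzed by Carvalho et al. (2020), Zhang et al. (2021), Lim & Lee (2024) and Yang et al. (2026). Manek & Kolter (2022) showed that the resulting bias can be large. Lee & Lim (2026) study linear $Q$-learning as a switching system. These works take the features as given. QRC lets them change, but does not choose them to reduce $\xi$.

The closest work is Ghosh & Bellemare (2020), who proposed stabilizing off-policy learning through the representation and observed that the basis matters as well as the span. They construct stable representations for a fixed policy from its transition matrix. Pavse et al. (2024) pursue a similar goal with bisimulation. Our setting is control with a prescribed space of values to preserve. We know of no published lower bound on the width this requires, or of a trade-off between width and regularization.

Several tools come from elsewhere. The cascade is a discrete Volterra operator, whose symmetric part has rank one up to a multiple of the identity. Determinant doubling is the argument for barycentric spanners of Awerbuch & Kleinberg (2008). Perturbing a conditional expectation so that it fixes a given subspace is classical in Banach space theory (Pełczyński & Rosenthal, 1975). There the projection may be oblique, and the dimension does not depend on $\sigma$. Theorem 2 and Lemma 1 show that requiring an orthogonal projection forces the logarithm.

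## 6 CONCLUSION

We determined how many additional features replace a given amount of regularization. For fixed $K\ge3$, the worst-case width is logarithmic in $1/\sigma$ for every fixed $\xi$. Strong regularization divides it by $\log(\xi/\gamma)$.

Some questions remain. For fixed $K$ and $\gamma$, our bounds can differ by a factor $O(\log\log(1/\sigma))$ when $\xi$ is below the range of Theorem 1(ii). We do not know whether the exponential dependence on $K$ in part (iii) is necessary. For features tailored to a single reward, our lower bound covers only isotropic bases. Finally, the constructions use exact knowledge of $\mu$, and it is open whether a gradient method can learn them from samples.
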